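# Committee Perceptrons for Tagging and Structured Prediction: Optimal Mistake Bounds

Claude

*Autonomous unpublished manuscript*

### Abstract

We describe a variant of the structured perceptron that halves its mistake bound, and we show that no learner can do better. The algorithm decodes a committee of $L$ outputs that score well and lie far apart, predicts with a random member, and makes one additive update. On data of radius $R$ and margin $\delta$ it makes at most $\frac{L+1}{2L}R^2/\delta^2$ mistakes in expectation, however many candidates there are. The case $L=1$ is the theorem of Collins (2002), the case $L=\infty$ gives $R^2/(2\delta^2)$, and the constant is optimal for every $L$. On inseparable data the same algorithm, with no tuning, improves the bound $(R+D)^2/\delta^2$ to $(R/\sqrt2+D)^2/\delta^2$, which is optimal to within one mistake. We also obtain the optimal constant in the associated generalization bound, and give polynomial-time versions for tagging.

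## 1 Introduction

The structured perceptron of (Collins 2002) is a standard method for training taggers and parsers. Its main guarantee extends that of (Novikoff 62). If some unit vector prefers each correct output to all others by a margin $\delta$, and the corresponding feature differences have length at most $R$, then the algorithm makes at most $R^2/\delta^2$ mistakes. The number of candidate outputs, which is usually exponential, does not appear.

Later work has changed the update rule (Crammer & Singer 2003; Crammer et al. 2006; Rachkovskij et al. 2026) and sharpened the treatment of inseparable data (Gentile 2003; Mohri & Rostamizadeh 2013; Beygelzimer et al. 2017). The worst-case bound for separable data has stayed at $R^2/\delta^2$, and for deterministic learners it must. For randomized learners there has been a gap. Even for multiclass classification with inputs of norm $X$, where $R^2=2X^2$, (Beygelzimer et al. 2019) record an upper bound of $2X^2/\delta^2$ against a lower bound of $\frac12\lfloor X^2/\delta^2\rfloor$.

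With two candidates, it is a familiar idea that randomizing near the decision boundary can save a factor of two; see (Bylander 98) for randomized perceptrons. The saving is not automatic: there are hypothesis classes for which randomization gains nothing (Filmus et al. 2023). One might also expect it to vanish with many candidates, since a guess among $K$ of them is wrong with probability $1-1/K$. The closest results for many candidates are those of (van der Hoeven 2020; Sakaue et al. 2024), who use randomized predictions to bound mistakes by a surrogate loss plus a finite term. Their bounds depend on the number of classes, or on the surrogate and the geometry of the output space. We know of no earlier bound with a constant below 1 under Collins's assumptions alone.

This paper shows that the full factor of two is available for every candidate set and every feature representation. We improve each of the three theorems of (Collins 2002):

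| | (Collins 2002) | This paper |
|---|---|---|
| Mistakes, separable data | $R^2/\delta^2$ | $R^2/(2\delta^2)$ |
| Mistakes, inseparable data | $(R+D)^2/\delta^2$ | $(R/\sqrt2+D)^2/\delta^2$ |
| Test error, separable data | $\frac{2}{n+1}E[R^2/\delta^2]$ | $\frac{1}{2(n+1)}E[R^2/\delta^2]$ |

The new mistake bounds are in expectation. In the last row, a randomly chosen perceptron iterate already achieves the constant 1, so the gain over that method is again two. These are constant-factor gains, and matching lower bounds show that nothing more is possible in terms of these parameters. We also determine how much randomness is needed: with $b$ random bits for the entire run, the optimal constant is $(1+2^{-b})/2$.

Several ingredients come from earlier work. Choosing a forecast so that a sum of residuals grows slowly, whatever the outcome, is the idea of approachability (Blackwell 56) and defensive forecasting (Vovk et al. 2005; Vovk 2007). Decoding with a reward for diversity was proposed by (Batra et al. 2012). What is new here is the particular objective, the identity that ties it to mistakes (lemma 1), and the optimal bounds that follow.

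## 2 Parameter Estimation

### 2.1 A Motivating Example

Suppose all parameters are zero, and a sentence has $K$ taggings whose feature vectors are at distance $R$ from one another. The perceptron commits to one tagging. If it is wrong, it makes one mistake and an update of squared length $R^2$. The constant in the perceptron bound is this ratio of growth in squared length to mistakes.

Now suppose we guess uniformly, and update by the correct feature vector minus the average of all $K$. We make $1-1/K$ mistakes in expectation, and the update has squared length $(1-1/K)R^2/2$. The ratio is $R^2/2$ for every $K$. Our aim is to keep this ratio for arbitrary parameters and arbitrary feature vectors.

### 2.2 Feature Vectors and Randomized Predictions

We use the framework of (Collins 2002). An input $x$ has a finite set of candidates $\mathbf{GEN}(x)$. Each candidate $z$ has a feature vector $\Phi(x,z)\in\mathbb R^d$, written $\Phi(z)$ when $x$ is clear, and a score $\bar\alpha\cdot\Phi(z)$ under parameters $\bar\alpha$.

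Examples $(x_i,y_i)$ with $y_i\in\mathbf{GEN}(x_i)$ arrive for $i=1\ldots n$. Several passes over a training set simply form a longer sequence. On seeing $x_i$ the learner picks a distribution $p_i$ over the candidates and predicts with a draw from it. It then sees $y_i$. We write

$$e_i=1-p_i(y_i),\qquad M=\sum_{i=1}^n e_i .$$

For our algorithms $p_i$ does not depend on earlier draws, so $M$ is the expected number of mistakes on the sequence.

### 2.3 A New Estimation Method

A *committee* of size $L$ is a tuple $(z_1,\ldots,z_L)$ of candidates, with repetitions allowed. Its value is

$$J(z_1,\ldots,z_L)=4L\sum_{j}\bar\alpha\cdot\Phi(z_j)+\sum_{j<k}\|\Phi(z_j)-\Phi(z_k)\|^2. \tag{1}$$

A committee is *stable* if no replacement of a single member increases $J$. Any maximizer of $J$ is stable. A committee defines a distribution, in which each of its $L$ slots has probability $1/L$.

For $L=\infty$ we instead use a distribution $p$ that maximizes

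$$W(p)=\bar\alpha\cdot E_p\Phi+\tfrac14E_p\|\Phi-E_p\Phi\|^2 . \tag{2}$$

This is a concave quadratic function of $p$. Figure 1 gives the training algorithm.

---

**Inputs:** Examples $(x_i,y_i)$ and a size $L\in\{1,2,\ldots,\infty\}$.

**Initialization:** $\bar\alpha=0$.

**Algorithm:** For $i=1\ldots n$:

- If $L$ is finite, let $p_i$ be the distribution of a stable committee for $x_i$. If $L=\infty$, let $p_i$ maximize Eq. 2.
- Predict with a draw from $p_i$.
- Add $\Phi(x_i,y_i)-E_{z\sim p_i}\Phi(x_i,z)$ to $\bar\alpha$.

**Output:** $\bar\alpha$.

Figure 1: The committee perceptron.

---

Ties are broken by a fixed rule. The algorithm needs no knowledge of $R$, $\delta$ or $n$, and for $L=1$ it is the structured perceptron.

The update ignores which member was drawn. For finite $L$, the slots are therefore $L$ deterministic learners, and $M$ is the average of their mistake counts. On a sequence fixed in advance, it is enough to draw one slot at the start and follow it throughout.

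## 3 Theory Justifying the Algorithm

This section states the guarantees; the proofs are in section 5. Throughout,

$$\kappa_L=\frac{L+1}{2L},\qquad \kappa_\infty=\frac12 .$$

**Definition 1** *A sequence has* **radius** *$R$ if $\|\Phi(x_i,y_i)-\Phi(x_i,z)\|\le R$ for all $i$ and all $z\in\mathbf{GEN}(x_i)$. It is* **separable with margin** *$\delta>0$ if some unit vector $\mathbf U$ satisfies $\mathbf U\cdot(\Phi(x_i,y_i)-\Phi(x_i,z))\ge\delta$ for all $i$ and all candidates $z\ne y_i$.*

These are the assumptions of theorem 1 of (Collins 2002).

**Theorem 1** *On any sequence of radius $R$ that is separable with margin $\delta$, the algorithm in figure 1 has*

$$M\le\kappa_L\,\frac{R^2}{\delta^2}.$$

A single coin flip thus lowers the bound to $\frac34R^2/\delta^2$, and $L=\infty$ lowers it to $\frac12R^2/\delta^2$. The bound on $M$ holds for every such sequence. With a fresh draw for each example, it therefore also covers sequences chosen in response to past predictions.

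The usual convergence property is retained. For finite $L\ge2$, every nonzero update has $e_i\ge1/L$, so cycling through a separable training set leads to a pass with no update and no error. Stability of $(y_i,\ldots,y_i)$ then gives

$$4L\,\bar\alpha\cdot(\Phi(y_i)-\Phi(z))\ge(L-1)\|\Phi(y_i)-\Phi(z)\|^2>0$$

for all $z\neq y_i$. So ordinary decoding with the final parameters has zero training error.

### 3.1 Theory for inseparable data

**Definition 2** *For a unit vector $\mathbf U$ and $\delta>0$, let $\epsilon_i$ be the least nonnegative number such that $\mathbf U\cdot(\Phi(x_i,y_i)-\Phi(x_i,z))\ge\delta-\epsilon_i$ for all candidates $z\ne y_i$. Let $D_{\mathbf U,\delta}=(\sum_i\epsilon_i^2)^{1/2}$.*

**Theorem 2** *Consider any sequence of radius $R$.*

*(a) The algorithm in figure 1 has*

$$M\le\inf_{\mathbf U,\delta}\frac{(\sqrt{\kappa_L}\,R+D_{\mathbf U,\delta})^2}{\delta^2}.$$

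*More generally, if $M>0$ then for all $\mathbf U$, $\delta$ and $q\ge1$,*

$$\delta M\le R\sqrt{\kappa_LM}+\Big(\sum_i\epsilon_i^q\Big)^{1/q}M^{1-1/q}. \tag{3}$$

*(b) Suppose each input has at most $K\geq2$ candidates, and let $a=1-1/K$. Give each candidate of each example a private extra feature of value $\Delta>0$, and take $L=\infty$. Then for all $\mathbf U$ and $\delta$,*

$$M\le\frac{1}{\delta^2}\Big(\frac{R^2}2+\Delta^2\Big)\Big(1+\frac{aD_{\mathbf U,\delta}^2}{\Delta^2}\Big).$$

*If $D_{\mathbf U,\delta}\le D$ and $\Delta^2=RD\sqrt{a/2}>0$, this is at most $(R/\sqrt2+\sqrt a\,D)^2/\delta^2$.*

The known perceptron bounds for the hinge loss and its powers come from Eq. 3 with 1 in place of $\kappa_L$ (Gentile 2003; Beygelzimer et al. 2017; Orabona 2019). Part (a) improves them all at once.

In part (b), the choice $\Delta^2=(K-1)R^2/2$ needs no knowledge of $D$, and gives

$$M\le \frac{D_{\mathbf U,\delta}^2}{\delta^2}+\frac K2\cdot\frac{R^2}{\delta^2}. \tag{4}$$

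Bounds of this form, a surrogate loss plus a term linear in $K$, are due to (van der Hoeven 2020). We will see that $K/2$ is the best possible coefficient for the squared hinge loss.

### 3.2 Generalization results

We use the leave-one-out conversion of (Helmbold & Warmuth 95), as did (Freund & Schapire 99). Let $\bar\alpha^r$ be the parameters after $r$ examples. For a test input, pick $r$ uniformly from $0\ldots n$ and predict as in figure 1 with $\bar\alpha^r$.

**Theorem 3** *If the $n$ training examples and the test example are i.i.d., the probability that this prediction is wrong is at most*

$$\frac1{n+1}\,E\left[\inf_{\mathbf U,\delta}\frac{(\sqrt{\kappa_L}\,R+D_{\mathbf U,\delta})^2}{\delta^2}\right],$$

*where $R$ and $D_{\mathbf U,\delta}$ refer to all $n+1$ examples. The deterministic rule that outputs the most probable prediction has at most twice this bound as its error.*

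### 3.3 Lower bounds

Call a sequence *$(R,\delta,D)$-admissible* if it has radius $R$ and $D_{\mathbf U,\delta}\le D$ for some unit vector $\mathbf U$. The case $D=0$ is separability. As in the upper bounds, the dimension $d$ is unrestricted.

Call a learner *decoder-based* if it examines each new input only through calls to an argmax decoder, and predicts one of the outputs returned. It may make polynomially many calls in $d$, with arbitrary and possibly random parameter vectors.

**Theorem 4** *Fix $R,\delta,\eta>0$ and $D\ge0$.*

*(a) For every deterministic learner that outputs lists of at most $L<\infty$ candidates, there is an admissible sequence on which the list omits the correct output $\lfloor(\sqrt{\kappa_L}R+D)^2/\delta^2\rfloor$ times.*

*(b) Let $K\ge2$ and $a=1-1/K$. For every randomized learner there is an admissible sequence, with $K$ candidates per input, on which its expected number of mistakes is at least*

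$$a\left\lfloor\frac{(R/\sqrt2+\sqrt a\,D)^2}{a\,\delta^2}\right\rfloor .$$

*(c) For every $n$, every $\pi\in(0,1]$ and every learner, there is a distribution on which the bound of theorem 3 with $L=\infty$ is at most $\pi/2$, while the learner errs with probability at least $\pi/2-\eta$.*

*(d) For every positive integer $m<R^2/\delta^2$ and every decoder-based learner, there is an $(R,\delta,0)$-admissible sequence on which its expected number of mistakes is at least $m-\eta$.*

A randomized learner with at most $L$ possible seeds defines a deterministic list learner, namely the list of its predictions under all seeds. By part (a), theorems 1 and 2(a) are optimal among such learners, up to rounding. For list prediction itself there is no rounding gap, because the number of times our committee omits $y_i$ is an integer no larger than $M$.

Part (b) covers unlimited randomness. With $K=2$ and $D=0$, it shows that the minimax number of mistakes is exactly $R^2/(2\delta^2)$ whenever $R^2/\delta^2$ is an integer. For general $D$ it matches theorem 2(b) to within one mistake, and as $K\to\infty$ it matches theorem 2(a) to within one mistake. With $D=KR\sqrt{a/2}$ it matches Eq. 4 to within one mistake. The sequences used are ordinary multiclass problems, so the gap mentioned in section 1 closes at $X^2/\delta^2$.

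Part (d) explains why we changed the decoding objective. Calling a black-box decoder with random parameters is not enough.

### 3.4 A scale-free bound

The ratio $R/\delta$ compares the longest feature difference with the smallest margin, even when they come from unrelated examples. A finer measure treats each difference separately.

**Definition 3** *A sequence has* **angular margin** *$\theta$ if some unit vector $\mathbf U$ satisfies*

$$\mathbf U\cdot(\Phi(x_i,y_i)-\Phi(x_i,z))\ge\theta\,\|\Phi(x_i,y_i)-\Phi(x_i,z)\|>0$$

*for all $i$ and all candidates $z\ne y_i$.*

Under definition 1 we may take $\theta=\delta/R$, and the best $\theta$ can be larger by any factor. The perceptron with normalized updates makes at most $1/\theta^2$ mistakes. This bound can also be halved, using projection updates in the style of (Crammer & Singer 2003; Crammer et al. 2006).

For a candidate $y$ of the current input, define the closed convex set

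$$C(y)=\{v:\ v\cdot(\Phi(y)-\Phi(z))\ge\|\Phi(y)-\Phi(z)\|\ \text{ for all candidates } z\},$$

except that $C(y)$ is empty if another candidate has the same feature vector as $y$. Let $r_y$ be the distance from $\bar\alpha$ to $C(y)$, which is infinite if the set is empty. Computing these distances takes one quadratic program per candidate, so the method suits multiclass and reranking problems.

---

**Initialization:** $\bar\alpha=0$.

**Algorithm:** For $i=1\ldots n$:

- Give each candidate $y$ with $\kappa_Lr_y^2<1$ a total of $\lceil L(1-\kappa_Lr_y^2)\rceil$ slots, or probability $1-r_y^2/2$ if $L=\infty$. Assign any remainder arbitrarily.
- Predict with a draw from the resulting distribution.
- Replace $\bar\alpha$ by its projection onto $C(y_i)$.

Figure 2: A projection version of the algorithm.

---

**Theorem 5** *The algorithm in figure 2 never assigns more than $L$ slots, or more than unit probability. On any sequence with angular margin $\theta$ it has $M\le\kappa_L/\theta^2$.*

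Since $\theta=\delta/R$ is always allowed, theorem 4 shows that this constant is optimal too.

## 4 Decoding for Taggers

In tagging, the candidates cannot be listed. For a sentence of length $\ell$ and a tag set $\mathcal T$ we have $\mathbf{GEN}(x)=\mathcal T^\ell$ and $\Phi(z)=\sum_{t=1}^\ell\phi_t(z)$. The local vector $\phi_t(z)$ depends on the sentence and on the tags at positions $t-2$, $t-1$ and $t$. The squared distances in Eq. 1 do not split over positions, so the Viterbi algorithm does not apply directly. We give two remedies.

The first uses a distance that does split. Let $c_s\le\ell$ be the number of positions of the sentence at which feature $s$ can be nonzero. Let $\Psi(z)$ have coordinates $\sqrt{c_s}\,\phi_{t,s}(z)$, indexed by pairs $(t,s)$. Write $\tilde R$ for the radius of the sequence under $\Psi$. This can exceed $R$. However, if local vectors at the same position differ by at most $r$, and sentences have length at most $\ell$, the usual estimate $R\le\ell r$ also holds for $\tilde R$.

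The second remedy keeps $R$ itself, at a higher cost.

**Theorem 6** *Let $L$ be finite.*

*(a) There is a committee decoder using at most $8L^3$ Viterbi runs per sentence for which theorems 1, 2(a) and 3 hold with $\frac12+\frac1L$ in place of $\kappa_L$ and $\tilde R$ in place of $R$.*

*(b) Suppose $|\mathcal T|\ge2$, the features include an indicator for each tag trigram, and $\|\phi_t(z)\|^2\le B$ for an integer $B$. There is a committee decoder using at most $(24BL^2+1)L(\ell|\mathcal T|^3)^{12BL}+1$ Viterbi runs per sentence for which the same theorems hold with $\frac12+\frac1L$ in place of $\kappa_L$ and with the original $R$.*

For indicator features, $B$ can be taken to be the number of templates; a trigram HMM has $B=2$. So for any fixed set of templates that includes tag trigrams, every constant above $\frac12$ is attainable in polynomial time. The degree of the polynomial in (b) is large, and (a) is the version suited to implementation.

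## 5 Proofs of the Theorems

We use the following identity for points $v_1,\ldots,v_s$ with mean $\bar v$ and any point $v$:

$$\sum_j\|v-v_j\|^2=s\|v-\bar v\|^2+\frac1s\sum_{j<k}\|v_j-v_k\|^2. \tag{5}$$

To cover section 4 as well, the main lemma allows the distances in Eq. 1 to be measured with any map $\Psi$ from candidates to a Euclidean space. The scores still use $\Phi$.

**Lemma 1** *Let $p$ be the distribution of any committee $(z_1,\ldots,z_L)$, let $y$ be any candidate, and put $g=\Phi(y)-E_p\Phi$. Let $G_j$ be the change in $J$ when $z_j$ is replaced by $y$. Then*

$$2\bar\alpha\cdot g+\|\Psi(y)-E_p\Psi\|^2=\kappa_L\,E_{z\sim p}\|\Psi(y)-\Psi(z)\|^2+\frac1{2L^2}\sum_jG_j .$$

**Proof:** Put $A=\sum_j\|\Psi(y)-\Psi(z_j)\|^2$ and $P=\sum_{j<k}\|\Psi(z_j)-\Psi(z_k)\|^2$. Over the $L$ replacements, each term of $A$ is gained $L-1$ times and each term of $P$ is lost twice. Hence

$$\sum_jG_j=4L^2\,\bar\alpha\cdot g+(L-1)A-2P .$$

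By Eq. 5, $P=LA-L^2\|\Psi(y)-E_p\Psi\|^2$. Substituting,

$$\sum_jG_j=4L^2\,\bar\alpha\cdot g+2L^2\|\Psi(y)-E_p\Psi\|^2-(L+1)A .$$

Divide by $2L^2$ and rearrange. ∎

**Lemma 2** *For every $L\le\infty$, on a sequence of radius $R$, the parameters in figure 1 satisfy*

$$\|\bar\alpha^{i}\|^2-\|\bar\alpha^{i-1}\|^2\le\kappa_LR^2e_i . \tag{6}$$

**Proof:** Write $\bar\alpha=\bar\alpha^{i-1}$, $p=p_i$, $y=y_i$ and $g=\Phi(y)-E_p\Phi$. The left side of Eq. 6 is $2\bar\alpha\cdot g+\|g\|^2$. We claim that

$$2\bar\alpha\cdot g+\|g\|^2\le\kappa_L\,E_{z\sim p}\|\Phi(y)-\Phi(z)\|^2 . \tag{7}$$

For finite $L$ this is lemma 1 with $\Psi=\Phi$, because stability gives $G_j\le0$.

For $L=\infty$, let $V=E_p\|\Phi\|^2-\|E_p\Phi\|^2$ be the variance. The derivative of $W$ at $p$, along the segment towards the point mass on $y$, is

$$\bar\alpha\cdot g+\tfrac14\big(\|\Phi(y)\|^2-E_p\|\Phi\|^2-2(E_p\Phi)\cdot g\big)=\bar\alpha\cdot g+\tfrac14(\|g\|^2-V).$$

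It is nonpositive because $p$ is a maximizer. Therefore $2\bar\alpha\cdot g+\|g\|^2\le\frac12(\|g\|^2+V)$. Since $\|g\|^2+V=E_{z\sim p}\|\Phi(y)-\Phi(z)\|^2$, this is Eq. 7.

Finally, the squared distance in Eq. 7 is zero for $z=y$ and at most $R^2$ otherwise, so its expectation is at most $R^2e_i$. ∎

**Proof of Theorem 1:** Summing Eq. 6 gives $\|\bar\alpha^n\|\le R\sqrt{\kappa_LM}$. The $i$'th update $g_i$ satisfies

$$\mathbf U\cdot g_i=\sum_{z\ne y_i}p_i(z)\,\mathbf U\cdot(\Phi(x_i,y_i)-\Phi(x_i,z))\ge\delta e_i .$$

Thus $\delta M\le\mathbf U\cdot\bar\alpha^n\le R\sqrt{\kappa_LM}$, which gives the bound. ∎

**Proof of Theorem 2:** (a) We now have $\mathbf U\cdot g_i\ge(\delta-\epsilon_i)e_i$, so the same argument gives

$$\delta M\le R\sqrt{\kappa_LM}+\sum_i\epsilon_ie_i .$$

For $q=1$, Eq. 3 follows from $e_i\le1$. For $q>1$ it follows from Hölder's inequality and $\sum_ie_i^{q/(q-1)}\le M$. Taking $q=2$ and dividing by $\sqrt M$ gives the first bound, which is trivial if $M=0$.

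(b) We adapt the feature extension of (Freund & Schapire 99). Let $\mathbf b_{i,z}$ be the new coordinate vectors, so that the extended features are $\Phi(x_i,z)+\Delta\mathbf b_{i,z}$. Their squared radius is at most $R^2+2\Delta^2$. With $K_i=|\mathbf{GEN}(x_i)|$, put

$$\bar{\mathbf U}=\mathbf U+\sum_i\frac{\epsilon_i}{\Delta}\Big(\mathbf b_{i,y_i}-\frac1{K_i}\sum_z\mathbf b_{i,z}\Big).$$

The new coordinates add exactly $\epsilon_i$ to the lead of $y_i$ over each rival, so every lead is at least $\delta$. Also

$$\|\bar{\mathbf U}\|^2=1+\sum_i\frac{\epsilon_i^2(1-1/K_i)}{\Delta^2}\le1+\frac{aD_{\mathbf U,\delta}^2}{\Delta^2}.$$

Apply theorem 1 with margin $\delta/\|\bar{\mathbf U}\|$. The last claim follows by substituting the stated $\Delta$. ∎

**Proof of Theorem 3:** The vector $\bar\alpha^r$ depends only on the first $r$ examples. Its probability of error on example $n+1$ therefore equals its probability of error on example $r+1$, which is $E[e_{r+1}]$. Averaging over $r=0\ldots n$ gives $E[M]/(n+1)$, with $M$ taken over all $n+1$ examples. Now apply theorem 2(a).

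If the most probable prediction is wrong, the correct output has probability at most $\frac12$. The second claim follows by Markov's inequality. ∎

**Proof of Theorem 4:** Parts (a) and (b) share a construction. Take $m\ge1$ inputs, each with candidates $1\ldots K$, and let $\Phi(x_i,z)=(R/\sqrt2)\,\mathbf b_{i,z}$ for orthonormal vectors $\mathbf b_{i,z}$. The radius is $R$. Put $a=1-1/K$. For any labels $y_1\ldots y_m$, the vector

$$\mathbf U=\frac1{\sqrt{am}}\sum_i\Big(\mathbf b_{i,y_i}-\frac1K\sum_z\mathbf b_{i,z}\Big)$$

has unit length, and gives each $y_i$ a lead of $R/\sqrt{2am}$ over all rivals. Hence $D_{\mathbf U,\delta}=\max\{0,\ \delta\sqrt m-R/\sqrt{2a}\}$. Every labeling is therefore admissible when

$$m=\big\lfloor(R/\sqrt{2a}+D)^2/\delta^2\big\rfloor .$$

If this number is zero there is nothing to prove.

(a) Take $K=L+1$, so that $1/(2a)=\kappa_L$. Simulate the learner, and at each step choose a label outside its list.

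(b) Draw the labels independently and uniformly. Each prediction is wrong with probability at least $a$, so some labeling forces at least $am$ expected mistakes.

(c) Take $N$ inputs, each of probability $\pi/N$, where the $j$'th has two candidates with feature vectors $\pm(R/2)\mathbf b_j$. Put the remaining probability on an input with a single candidate. Fix a label for each input.

A sample containing $s\ge1$ distinct two-candidate inputs is separable with margin $R/\sqrt s$. A sample with $s=0$ is separable with every margin. In both cases the infimum in theorem 3 is at most $s/2$. Since $E[s]\le\pi(n+1)$, the bound of that theorem is at most $\pi/2$.

If the labels are fixed uniformly at random, any learner errs with probability at least $\frac12$ on a two-candidate input that it has not seen. So some labeling gives error at least $\frac\pi2(1-\pi/N)^n$. Take $N$ large.

(d) Choose $r>0$ with $(R-2r)/\sqrt m\ge\delta$. Give each of $m$ inputs its own block of $N$ coordinates. The feature vectors of the incorrect candidates form a fixed finite set on the sphere of radius $r$ in that block. We take this set dense enough that every unit vector of the block has inner product at least $r/2$ with one of its points. The correct candidate has feature vector $(R-r)u_i$, where the $u_i$ are independent uniform unit vectors in their blocks. The radius is at most $R$, and $\mathbf U=\sum_iu_i/\sqrt m$ has margin at least $\delta$. The decoder breaks ties against the correct candidate.

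At step $i$, first run the learner with a decoder that ignores the correct candidate. Its queries are then independent of $u_i$. The true decoder gives the same answers unless some query has a component $v\neq0$ in block $i$ with $v\cdot u_i>r\|v\|/(2R)$.

A spherical cap $\{u:v\cdot u\ge t\|v\|\}$ in $\mathbb R^N$, with $0\le t<1$, has measure at most $e^{-Nt^2/2}$ (Ball 97, lemma 2.2). So with $Q$ calls, the correct candidate is returned with probability at most $Qe^{-Nr^2/(8R^2)}$. As $Q$ is polynomial in $d=mN$, this is below $\eta/m$ for large $N$. Averaging over the $u_i$ gives a fixed sequence with the required number of mistakes. ∎

**Proof of Theorem 5:** The first step is the sphere-packing inequality of (Blichfeldt 29). If $v\in C(y)$ and $v'\in C(z)$ with $y\ne z$, adding the two defining inequalities gives

$$(v-v')\cdot(\Phi(y)-\Phi(z))\ge2\|\Phi(y)-\Phi(z)\|>0,$$

so $\|v-v'\|\ge2$. Let $S=\{y:\kappa_Lr_y^2<1\}$ have size $s$; we may assume $s\ge1$. Apply Eq. 5 to $\bar\alpha$ and its projections onto the sets $C(y)$ for $y\in S$. This gives

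$$\sum_{y\in S}r_y^2\ge\frac1s\binom s2\cdot4=2(s-1).$$

For $L=\infty$, the probability assigned is therefore at most $s-(s-1)=1$. For finite $L$, the number of slots assigned is an integer strictly less than

$$\sum_{y\in S}\big(L+1-L\kappa_Lr_y^2\big)\le(L+1)s-(L+1)(s-1)=L+1 .$$

So the algorithm is well defined.

By construction $e_i\le\kappa_Lr_{y_i}^2$; this holds trivially if $y_i\notin S$. The point $\mathbf U/\theta$ lies in $C(y_i)$, so the projection reduces $\|\bar\alpha-\mathbf U/\theta\|^2$ by at least $r_{y_i}^2$. This squared distance starts at $1/\theta^2$. Hence $\sum_ir_{y_i}^2\le1/\theta^2$, and $M\le\kappa_L/\theta^2$. ∎

**Proof of Theorem 6:** In both parts we start from $L$ copies of a highest scoring tagging $z_0$, and replace members one at a time. The score term of $J$ is maximal at the start. So $J$ can rise by at most $\binom L2$ times the largest squared distance between candidates.

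(a) Measure distances in $J$ with $\Psi$. For fixed $z'$, the function $\|\Psi(z)-\Psi(z')\|^2$ is a sum of terms that each depend on one tag trigram of $z$. One Viterbi run therefore finds $\rho^2=\max_z\|\Psi(z)-\Psi(z_0)\|^2$, and one run finds the best replacement for a given slot.

Make replacements as long as one raises $J$ by more than $\rho^2/4$. All squared distances are at most $4\rho^2$, so there are at most $8L(L-1)$ replacements. The number of runs is at most $2+L(8L(L-1)+1)\le8L^3$.

Apply lemma 1 to the final committee with $y=y_i$. Slots holding $y_i$ have $G_j=0$. The other $Le_i$ slots have $G_j\le\rho^2/4\le\tilde R^2$, since $\rho\le2\tilde R$. By the Cauchy–Schwarz inequality, applied to each feature over its $c_s$ positions, $\|g\|^2\le\|\Psi(y_i)-E_p\Psi\|^2$. Hence

$$2\bar\alpha\cdot g+\|g\|^2\le\kappa_L\tilde R^2e_i+\frac{\tilde R^2e_i}{2L}=\Big(\frac12+\frac1L\Big)\tilde R^2e_i .$$

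This replaces Eq. 6, which is the only property of the decoder used in the proofs of theorems 1, 2(a) and 3.

(b) Measure distances with $\Phi$. By the last paragraph, it suffices to reach a committee for which no replacement gains more than $R^2$.

We first bound $R$ from below. A constant tagging has $\ell$ trigram occurrences of at most three types, and two different constant taggings share no type. Their squared distance is thus at least $2\ell^2/3$. It is also at most $4R^2$, so $R^2\ge\ell^2/6$.

Next we show how to find the best replacement for a slot to within $\ell^2/12$. As a function of the tagging $z$ in that slot, $J$ has the form

$$f(z)=v\cdot\Phi(z)+(L-1)\|\Phi(z)\|^2+\text{const}.$$

For any vector $c$, the function $f_c(z)=f(z)-(L-1)\|\Phi(z)-c\|^2$ is affine in $\Phi(z)$. One Viterbi run finds its maximizer $z_c$. If $z^*$ maximizes $f$, then

$$f(z_c)\ge f_c(z_c)\ge f_c(z^*)=f(z^*)-(L-1)\|\Phi(z^*)-c\|^2 .$$

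Let $N=12BL$, and try every $c$ equal to $\ell/N$ times a sum of $N$ local vectors of the sentence. There are at most $(\ell|\mathcal T|^3)^N$ such vectors.

One of them is close to $\Phi(z^*)$, by Maurey's sampling argument (Pisier 81). Draw $N$ positions independently and uniformly, and use the local vectors of $z^*$ at those positions. The resulting $c$ has mean $\Phi(z^*)$, and $E\|c-\Phi(z^*)\|^2\le\ell^2B/N=\ell^2/(12L)$. So the best $z_c$ is within $\ell^2/12$ of optimal.

Make replacements as long as this search finds one that gains more than $\ell^2/12$. When it stops, no replacement gains more than $\ell^2/6\le R^2$. Squared distances are at most $4B\ell^2$, so there are at most $24BL^2$ replacements. Each replacement, and the final check, searches at most $L$ slots. Together with the run that finds $z_0$, this gives the stated count. ∎

## 6 Conclusions

Adding a reward for diversity to the decoding objective gives a perceptron whose mistake bounds are optimal, up to rounding, on separable and inseparable data and for every committee size. The generalization bound that follows has the optimal constant as well. None of the bounds for the algorithm in figure 1 depends on the number of candidates.

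Our results are theoretical, and we have not tested whether committee decoding improves tagging accuracy in practice. It also remains open whether a constant near $\frac12$ can be reached for the original radius $R$ with only a small number of Viterbi runs per sentence.
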